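# Sharp Moment Limits of Learning-Based Stabilization for Multiplicative-Noise Systems with Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the initial stabilizing gain can be removed from learning-based control of multiplicative-noise systems with input delay. The nominal matrices are known, the noise is scalar and i.i.d. with an even density and a finite $q$th moment, $q\ge2$, and the noise matrices are one of $N$ known candidates. Each candidate is stabilizable in the $q$th moment by predictor feedback. Without delay, if the noise depends on the input in every candidate, one controller stabilizes the $q$th moment of all candidates. For any delay, a switching algorithm stabilizes the moment of order $q/N$. For every positive delay, the order $q/N$ is optimal in the worst case over plants and noise laws, even among nonlinear, randomized controllers with unlimited memory. In particular, two mean-square stabilizable plants may admit no common mean-square stabilizing controller. For Gaussian noise and any $p>1$, we construct finite families, of a dimension fixed by the delay, whose $p$th moment no controller stabilizes. An explicit two-dimensional example is given.

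## I. Introduction

Reinforcement learning (RL) for the linear quadratic regulation (LQR) problem has been extended from deterministic systems to systems with multiplicative noise [3], [4]. Wang, Zhao, Zhang, Xu and Li [1] added an input delay. Building on the model-based solution in [2], they characterized the stabilizing predictor feedbacks by Lyapunov-type equations and proved the convergence of a policy iteration. They also proposed an online version, which knows the nominal matrices $(A,B)$ but not the noise matrices $(\bar A,\bar B)$.

Both algorithms in [1] start from a gain that is already mean-square stabilizing. Whether a gain has this property depends on the unknown matrices. The natural improvement is to assume only that the plant is stabilizable, which the LQR problem requires anyway.

There are good reasons to expect such an improvement. Switching control stabilizes uncertain deterministic systems [9], [10], and every compact set of stabilizable deterministic linear systems has a common exponentially stabilizing controller [11, Th. 9]. Under additive noise, finite-time guarantees for switching are given in [12], and the lower bounds of [13] concern sample size and regret. For delay-free multiplicative-noise systems, [5] and [6] compute an initial stabilizer from data, [7] learns a stabilizing controller with high probability, and [8] obtains pathwise stabilization. These last guarantees do not bound the second moment of a closed loop that includes the learning process.

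Limits on stabilizability itself are known for uncertain nonlinear systems [14], for jumping parameters [15], and for observations corrupted by multiplicative noise [16]. They do not cover the model of [1], which is linear and time invariant, has a known mean dynamics, and is observed exactly. To our knowledge, the literature does not determine which moments can be stabilized in that model, or whether the delay affects the answer.

We answer both questions, in the worst case, for families of $N$ plants that are each stabilizable in the $q$th moment.

1. Without delay, no moment is lost, provided that $\bar B\ne0$ for every plant (Theorem 1).
2. For any delay, a switching algorithm stabilizes the moment of order $q/N$ (Theorem 2).
3. For every delay $d\ge1$, no order above $q/N$ can be guaranteed (Theorem 3 and Corollary 1). The examples have one unknown parameter, and their noise is Student or truncated Student.
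4. With Gaussian noise and $d\ge1$, every moment of order above one can fail when $N$ is large, however fast the individual plants can be made to decay (Theorem 4).

Thus the initial gain in [1] cannot be replaced by stabilizability if the closed loop is to remain mean-square stable. With $N$ mean-square stabilizable candidates, the largest order that can always be guaranteed is exactly $2/N$.

Two standard ideas are used. Selecting the controller with the smallest accumulated index comes from supervisory control [10]. Bounding an average of likelihoods by their geometric mean is the Hellinger transform method [17]. The new ingredients are the potential function that yields the order $q/N$, and the constructions in which the delay defeats every probing strategy.

Section II formulates the problem and proves three lemmas. Section III contains the two control designs and the lower bounds. Section IV works out an example, and Section V concludes.

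*Notation:* The superscript $'$ denotes transposition, and $e_j$ is the $j$th coordinate vector. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\mathrm{Leb}$ for Lebesgue measure, and $\|w\|_q=(\mathsf E|w_0|^q)^{1/q}$. The expectation when plant $i$ is the true one is $\mathsf E_i$.

## II. Problem Statement and Preliminaries

### A. Problem Statement

Consider the $N$ plants

$$x_{k+1}=(A+w_k\bar A_i)x_k+(B+w_k\bar B_i)u_{k-d},\qquad i=1,\dots,N, \tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $d\ge0$. Throughout, the $w_k$ are scalar and i.i.d., with an even density $f$ and unit variance. Let $X_k=(x_k',u_{k-d}',\dots,u_{k-1}')'$. The initial data $X_0$ are deterministic.

**Definition 1.** A *controller* is a sequence of Borel maps $u_k=\pi_k(X_0,x_1,\dots,x_k,\zeta)$, $k\ge0$, where $\zeta$ is a random seed independent of the noise. It may depend on $d$, $f$ and all the matrices in (1), but not on the index of the true plant.

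The predictor feedback of [1], [2] with gain $K$ is

$$u_k=-K\hat x_k,\qquad \hat x_k=A^dx_k+\sum_{j=1}^dA^{j-1}Bu_{k-j}. \tag{2}$$

Here $\hat x_k$ is the conditional mean of $x_{k+d}$ at time $k$. It is the same linear function of $X_k$ for all plants.

**Definition 2.** Let $p>0$ and $0<r<1$. A controller is *$p$-stabilizing with rate $r$* for plant $i$ if there is a constant $C$ such that

$$\mathsf E_i|X_k|^p\le Cr^{pk}|X_0|^p\quad\text{for all }k\text{ and }X_0. \tag{3}$$

A plant is *$q$-stabilizable with rate $r$* if some predictor feedback is $q$-stabilizing with rate $r$ for it.

Under (2), the second moments of $X_k$ obey a linear recursion. Hence $2$-stabilizability with some rate is the mean-square stabilizability of [1].

Given that every plant is $q$-stabilizable, we seek the largest $p$ for which one controller can be guaranteed to be $p$-stabilizing for all of them.

### B. Separation of Plants Without Delay

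Let $z_i(x,u)=\bar A_ix+\bar B_iu$, and let $\ell_i(x,u)$ be its span, which is a line or $\{0\}$. When $d=0$, the residual $x_{k+1}-Ax_k-Bu_k$ almost surely reveals $\ell_i(x_k,u_k)$ for the true plant $i$.

**Lemma 1.** Suppose that all $\bar B_i$ are nonzero. There is a constant $C_0$ with the following property. If $x\neq0$ and $\ell_i(x,u)=\ell_j(x,u)$ whenever $|u|\le C_0|x|$, then $z_i(x,\cdot)=\lambda z_j(x,\cdot)$ for some constant $\lambda\ne0$.

*Proof.* For each $j$, choose a coordinate vector $e$ with $e'\bar B_j\ne0$. Take $C_0$ larger than all the ratios $|e'\bar A_j|/|e'\bar B_j|$.

Put $\varphi_i(u)=e'z_i(x,u)$ and $\varphi_j(u)=e'z_j(x,u)$. The polynomial identity $\varphi_jz_i=\varphi_iz_j$ holds on a ball, and hence everywhere. Since $\varphi_j$ has degree one, it divides either $\varphi_i$ or every entry of $z_j$.

In the second case, $z_j$ vanishes on the hyperplane $\{\varphi_j=0\}$, which meets the open ball $|u|<C_0|x|$. The spans agree there, so the affine function $\varphi_i$ vanishes on a relatively open part of the hyperplane, and therefore on all of it.

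In both cases $\varphi_i=\lambda\varphi_j$, which gives $z_i=\lambda z_j$. Finally, $\bar B_i=\lambda\bar B_j$ shows that $\lambda\ne0$. ∎

### C. A Lower Bound Valid for All Controllers

In our examples, the first rows of $A$ and $B$ vanish, and so do all other rows of $\bar A_i$ and $\bar B_i$. The first state component $y_k$ then satisfies

$$y_{k+1}=w_kz_k^i,\qquad z_k^i=e_1'(\bar A_ix_k+\bar B_iu_{k-d}). \tag{4}$$

Fix $X_0$, a controller and a value of $\zeta$. Then $x_k$, $u_k$ and $z_k^1,\dots,z_k^N$ are functions of $(y_1,\dots,y_k)$, and these functions do not depend on the true plant.

Let $s_0=1$. For $k\ge1$, suppose that a scale $s_k>0$ and a set $I_k\subset[s_k,2s_k]$ are given, both depending measurably on $(y_1,\dots,y_{k-1})$ only. Call $(y_1,\dots,y_k)$ *regular* if $y_j\in I_j$ for $1\le j\le k$. The empty path is regular.

**Lemma 2.** Let $a>0$, $\beta\ge0$ and $\sigma\ge1$. Suppose that every regular path of every length $k\ge0$ satisfies:

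1. $\mathrm{Leb}(I_{k+1})\ge s_{k+1}/4$ and $s_{k+1}\ge\sigma^{k+1}$;
2. all $z_k^i$ are nonzero and, for $y\in[s_{k+1},2s_{k+1}]$,

$$\prod_{i=1}^N\left[\frac{f(y/z_k^i)}{|z_k^i|}\right]^{1/N}\ge\frac a{s_{k+1}}\left(\frac{s_k}{s_{k+1}}\right)^{\beta}. \tag{5}$$

Then, for all $p>0$ with $p\ge\beta$ and all $T\ge1$,

$$\frac1N\sum_{i=1}^N\mathsf E_i|y_T|^p\ge\left(\frac{a\,\sigma^{p-\beta}}4\right)^T. \tag{6}$$

*Proof.* On the set $\mathcal T$ of regular paths of length $T$, plant $i$ has the density

$$D_i=\prod_{k=0}^{T-1}\frac{f(y_{k+1}/z_k^i)}{|z_k^i|}.$$

The arithmetic–geometric mean inequality and (5) give

$$\frac1N\sum_iD_i\ge\prod_iD_i^{1/N}\ge a^Ts_T^{-\beta}\prod_{k=1}^Ts_k^{-1}.$$

On $\mathcal T$ we have $|y_T|^ps_T^{-\beta}\ge\sigma^{(p-\beta)T}$. Integrating successively over $y_T,y_{T-1},\dots,y_1$ gives $\int_{\mathcal T}\prod_ks_k^{-1}\,dy\ge4^{-T}$. This proves (6). ∎

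In our applications, $X_0$, $a$, $\beta$ and $\sigma$ depend on neither the controller nor $\zeta$. Averaging over $\zeta$ then extends (6) to randomized controllers.

### D. Evenly Spread Parameters

The next lemma is needed only for Gaussian noise. For $d\ge1$, let $\mathcal P$ be the set of points

$$\xi=(U_1,\dots,U_d,Y_0,\dots,Y_d)\in[-1,1]^d\times[0,2]^{d+1}$$

for which $Y_0\ge1$ or $\max_j|U_j|=1$. Given $\theta_i\in[0,1/4]$, $h_{i0}=1$ and $h_{i1},\dots,h_{id}\in[0,1]$, define

$$\phi_i(\xi)=\sum_{j=1}^dh_{ij}U_j-\theta_i\sum_{j=0}^dh_{ij}Y_j. \tag{7}$$

On $\mathcal P$, the function $\phi_i$ is bounded in modulus by $2d$ and is $2d$-Lipschitz in the maximum norm.

**Lemma 3.** Let $\delta=(\ln N)/N$ and $L=(2d+31)\ln N$. For all sufficiently large $N$, the parameters can be chosen so that, for every $\xi\in\mathcal P$, every closed interval of length $\delta$ contains $\phi_i(\xi)$ for at most $L$ indices $i$.

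*Proof.* Draw the parameters independently and uniformly from their ranges, and fix $\xi\in\mathcal P$. If $Y_0\ge1$, then $\phi_i(\xi)$ is affine in $\theta_i$ with slope of modulus at least $1$. If $|U_j|=1$, it is affine in $h_{ij}$ with slope $U_j-\theta_iY_j$, of modulus at least $1/2$. In both cases $\phi_i(\xi)$ has a density bounded by $4$.

Let $Z$ count the indices for which $\phi_i(\xi)$ lies in a fixed interval of length $4\delta$. Then

$$\mathsf P(Z>L)\le e^{-L}\,\mathsf Ee^Z\le e^{-L}\big(1+16(e-1)\delta\big)^N\le e^{-L}N^{28}=N^{-2d-3}.$$

Choose one point of $\mathcal P$ in each cell that meets $\mathcal P$ in a grid of mesh $\delta/(2d)$. Pair these points with the intervals $[l\delta,(l+4)\delta]$, $l\in\mathbb Z$, that meet $[-2d,2d]$. There are $O(N^{2d+2})$ pairs, with a constant depending only on $d$. For large $N$, some choice of parameters therefore has $Z\le L$ for every pair.

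Moving any $\xi\in\mathcal P$ to the chosen point of its cell changes each $\phi_i$ by at most $\delta$. An interval of length $\delta$, enlarged by $\delta$ on both sides, lies in some $[l\delta,(l+4)\delta]$. The claim follows. ∎

## III. Stabilizing Control Design and Its Limits

### A. Delay-Free Design

**Theorem 1.** Let $d=0$, $q\ge2$ and $\|w\|_q<\infty$. Suppose that every plant has $\bar B_i\ne0$ and is $q$-stabilizable with rate $r$. Then, for each $\bar r\in(r,1)$, one controller is $q$-stabilizing with rate $\bar r$ for all $N$ plants.

*Proof.* Let $K_j$ be the gain for plant $j$. Along the closed loop of plant $j$ with this gain and $x_0=x$, define

$$V_j(x)=\sum_{k\ge0}\bar r^{-qk}\,\mathsf E_j|x_k|^q.$$

This function is convex and satisfies $|x|^q\le V_j(x)\le C_1|x|^q$ for a constant $C_1$. Along the same closed loop, $\mathsf E_jV_j(x_1)\le\bar r^qV_j(x_0)$.

Let $S_k$ be the set of plants consistent with the spans of all residuals observed up to time $k$. It contains the true plant almost surely. Let $j=j(S_k)$ be the first index in $S_k$ that maximizes $|\bar B_j|$. The controller has two modes.

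*Test mode.* If some $u$ with $|u|\le C_0|x_k|$ satisfies $\ell_i(x_k,u)\ne\ell_j(x_k,u)$ for some $i\in S_k$, apply such a $u$. This condition is semialgebraic, so $u$ can be chosen as a semialgebraic, hence Borel, function of $x_k$ [18, Ch. 6]. At least one plant is then discarded. Moreover, the conditional mean of $\max_lV_l(x_{k+1})$ is at most $C_2|x_k|^q\le C_2V_j(x_k)$ for a constant $C_2$.

*Feedback mode.* Otherwise, apply $u_k=-K_jx_k$. If $x_k=0$, the state stays at zero. If $x_k\ne0$, Lemma 1 shows that $S_{k+1}=S_k$ and that

$$x_{k+1}=(A-BK_j)x_k+\lambda w_k(\bar A_j-\bar B_jK_j)x_k.$$

The choice of $j$ gives $|\lambda|\le1$. The conditional mean of $V_j(x_{k+1})$ is a convex and even function of $\lambda$. It is therefore at most its value at $\lambda=1$, which is at most $\bar r^qV_j(x_k)$.

Take $M=\max\{1,C_2\bar r^{-q}\}$. In both modes, the quantity $M^{\#S_k}V_{j(S_k)}(x_k)$ contracts in conditional mean by the factor $\bar r^q$. This proves (3) with order $q$ and rate $\bar r$. ∎

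### B. Online Switching Algorithm for Arbitrary Delay

Let $K_j$ be a $q$-stabilizing gain for plant $j$, and put $p=q/N$. The algorithm below charges each gain with the growth observed while that gain is in use. Its parameters are a block length $h$ and a reference rate $\rho$.

**Algorithm 1.**

1. Set $t=0$ and $G^1=\dots=G^N=1$.
2. Let $j$ be the first index that minimizes $G^j$. Apply (2) with gain $K_j$ for $th\le k<(t+1)h$.
3. Multiply $G^j$ by
$$\eta_t=\left(\frac{|X_{(t+1)h}|}{\rho^h|X_{th}|}\right)^p,$$
where $\eta_t=0$ if $X_{th}=0$. Increase $t$ by one and return to step 2.

**Theorem 2.** Let $d\ge0$, $q\ge2$ and $\|w\|_q<\infty$. Suppose that every plant is $q$-stabilizable with rate $r$. For each $\bar r\in(r,1)$, there are $h$ and $\rho$ such that Algorithm 1 is $(q/N)$-stabilizing with rate $\bar r$ for all $N$ plants.

*Proof.* Let $C$ be a common constant in the $q$th-moment bounds (3). Choose $\rho\in(r,\bar r)$, and then $h$ so large that

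$$Cr^{qh}\le\rho^{qh},\qquad 2\rho^{ph}\le\bar r^{ph}.$$

Let $i$ be the true plant, and let $\mathsf E^t$ denote expectation conditional on the history at time $th$. If $K_i$ is used in block $t$, then $\mathsf E^t\eta_t^N\le1$, and hence $\mathsf E^t\eta_t\le1$.

For any gain, the block transition is a product of $h$ independent matrices, each of norm at most a constant times $1+|w_k|$. Thus $\mathsf E^t\eta_t\le M$ in every block, for a constant $M\ge1$.

Let $G_t^j$ be the scores at the start of block $t$, and define

$$\Psi_t=G_t^i\prod_{j\ne i}\big(G_t^j+MG_t^i\big). \tag{8}$$

If $K_i$ is used, then

$$\Psi_{t+1}\le\eta_t\max\{1,\eta_t\}^{N-1}\Psi_t\le(\eta_t+\eta_t^N)\Psi_t.$$

If $K_j$ with $j\ne i$ is used, only the $j$th factor of (8) changes. The selection rule gives $G_t^j\le G_t^i$, so

$$\mathsf E^t\big[\eta_tG_t^j+MG_t^i\big]\le2MG_t^i\le2\big(G_t^j+MG_t^i\big).$$

In both cases $\mathsf E^t\Psi_{t+1}\le2\Psi_t$. The scores telescope, so that

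$$|X_{th}|^p=\rho^{pth}|X_0|^p\prod_jG_t^j\le\rho^{pth}|X_0|^p\,\Psi_t.$$

Therefore $\mathsf E_i|X_{th}|^p\le(1+M)^{N-1}\bar r^{pth}|X_0|^p$. The times inside a block cost only a further constant factor. ∎

**Remark 1.** By the Borel–Cantelli lemma, Algorithm 1 gives exponential convergence almost surely. For $q=2$, the realized quadratic cost has a finite moment of order $1/N$, because $(\sum_k|X_k|^2)^{1/N}\le\sum_k|X_k|^{2/N}$. The lower bounds below are thus statements about moments, and they do not conflict with pathwise or high-probability guarantees.

### C. Optimality of the Order $q/N$ Under Input Delay

For $d\ge1$, $\gamma>0$ and $\theta\in\mathbb R$, consider

$$y_{k+1}=\gamma w_k\,(y_k+u_{k-d}-\theta y_{k-d}). \tag{9}$$

With $x_k=(y_k,\dots,y_{k-d})'$, this is (1) with $A$ the lower shift matrix and

$$B=0,\qquad \bar B=\gamma e_1,\qquad \bar A=\gamma e_1(e_1-\theta e_{d+1})'.$$

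The last entry of $\hat x_k$ is $y_k$, so $u_k=\theta y_k$ is a predictor feedback. It gives $y_{k+1}=\gamma w_ky_k$ for $k\ge d$. Hence, if $\gamma\|w\|_q<1$, plant (9) is $q$-stabilizable with rate $\gamma\|w\|_q$ for every $\theta$.

**Theorem 3.** Let $d\ge1$ and $N\ge2$. Suppose that, for some $c_0>0$ and $\nu>2$,

$$f(w)\ge c_0(1+|w|)^{-\nu-1}\quad\text{for all }w. \tag{10}$$

There is a constant $c=c(N,\nu,c_0,\gamma)>0$ with the following property. Let $\Delta\ge1$, and let $\theta_1,\dots,\theta_N$ lie in an interval of length $2N\Delta$, with pairwise distances at least $\Delta$. Then there are initial data for which every controller satisfies, on the corresponding plants (9),

$$\frac1N\sum_{i=1}^N\mathsf E_i|x_T|^p\ge\Big(c\,\Delta^{(p-\nu/N)/(d+1)}\Big)^T \tag{11}$$

for all $p\ge\nu/N$ and $T\ge1$.

*Proof.* Subtracting a fixed multiple of $y_k$ from $u_k$, for $k\ge-d$, translates all the $\theta_i$. It is a bijection on controllers and on initial data. We may therefore assume that $\theta_i\in[0,2N\Delta]$. Write

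$$v_k=u_{k-d},\qquad g_k^i=y_k+v_k-\theta_iy_{k-d},$$

so that $z_k^i=\gamma g_k^i$ in (4).

First, we construct the regular paths. Take $y_k=1$ and $u_k=0$ for $-d\le k<0$, and $s_k=1$ for $k\le0$. For $k\ge0$, define

$$b_k=\max\{s_k,\Delta s_{k-d}\},\qquad s_{k+1}=\max\{b_k,|v_k|\},$$

$$I_k=\big\{y_k\in[s_k,2s_k]:\ |g_k^i|\ge s_k/(4N)\text{ for all }i\big\}.$$

Since $d\ge1$, both $v_k$ and $y_{k-d}$ are determined before $y_k$. This is where the delay is used. It follows that $I_k$ depends only on the earlier path. It is obtained from $[s_k,2s_k]$ by removing at most $N$ intervals of length $s_k/(2N)$, so $\mathrm{Leb}(I_k)\ge s_k/2$.

The set $I_0$ does not depend on the controller, and we complete the initial data with any $y_0\in I_0$. Since $s_{k+1}\ge\Delta s_{k-d}$, condition 1 of Lemma 2 holds with $\sigma=\Delta^{1/(d+1)}$.

Second, we estimate the $g_k^i$ on a regular path. We have

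$$|g_k^i-v_k|\le2s_k+4N\Delta s_{k-d}\le6Nb_k,$$

and thus $|g_k^i|\le7Ns_{k+1}$. There are two cases.

- If $|v_k|\ge12Nb_k$, then $|g_k^i|\ge|v_k|/2=s_{k+1}/2$ for all $i$.
- Otherwise $s_{k+1}\le12Nb_k$. The $g_k^i$ are at least $\Delta s_{k-d}$ apart, so at most one has modulus below $\Delta s_{k-d}/2$. All have modulus at least $s_k/(4N)$. Hence all but at most one satisfy $|g_k^i|\ge b_k/(4N)\ge s_{k+1}/(48N^2)$.

In both cases,

$$\prod_{i=1}^N\frac{|g_k^i|}{s_{k+1}}\ge(48N^2)^{-N}\frac{s_k}{s_{k+1}}. \tag{12}$$

Finally, for $y\in[s_{k+1},2s_{k+1}]$, assumption (10) gives

$$\frac{f(y/z_k^i)}{|z_k^i|}\ge\frac{c_0|z_k^i|^\nu}{(|z_k^i|+y)^{\nu+1}}\ge\frac{c_0\gamma^\nu}{(7N\gamma+2)^{\nu+1}s_{k+1}}\left(\frac{|g_k^i|}{s_{k+1}}\right)^\nu.$$

By (12), inequality (5) holds with

$$\beta=\nu/N,\qquad a=c_0\gamma^\nu(48N^2)^{-\nu}(7N\gamma+2)^{-\nu-1}.$$

Lemma 2 now gives (11) with $c=a/4$. ∎

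**Corollary 1.** Let $d\ge1$, $N\ge2$, $q\ge2$, $p>q/N$ and $0<r<1<R$. There are a noise law with $\|w\|_q<\infty$ and $N$ plants, with $n=d+1$, $m=1$ and a common $\bar B\ne0$, such that:

1. every plant is $q$-stabilizable with rate $r$;
2. for some initial data, every controller satisfies $\frac1N\sum_i\mathsf E_i|x_T|^p\ge R^T$ for all $T\ge1$.

The noise can be taken to be bounded.

*Proof.* Choose $\nu\in(q,pN)$. The Student law with $\nu$ degrees of freedom, scaled to unit variance, satisfies (10) and has $\|w\|_q<\infty$. Fix $\gamma$ with $\gamma\|w\|_q<r$. Put $\theta_i=i\Delta$, and take $\Delta$ so large that the base in (11) is at least $R$.

For bounded noise, choose $\Delta$ in this way with $c_0/2$ in place of $c_0$. Since $b_k\le\Delta s_k$, the two cases in the proof of Theorem 3 show that (10) is used only for $|w|\le96N^2\Delta/\gamma$. Condition the Student law on $[-H,H]$ and rescale it to unit variance. For large $H$, the new density satisfies (10) with constant $c_0/2$ on the required range, and $\gamma\|w\|_q<r$ still holds. ∎

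Theorem 2 and Corollary 1 identify $q/N$ as the exact worst-case order for every $d\ge1$. The next result shows that the failure affects most values of $\theta$.

**Corollary 2.** Let $d\ge1$ and assume (10). Fix $p>0$ and a controller for (9) that does not know $\theta$. Let $\Theta$ be the set of $\theta\in\mathbb R$ for which $\sup_k\mathsf E|x_k|^p<\infty$ for all initial data. Then there is $\alpha<1$ such that $\Theta\cap[-H,H]$ has outer measure $O(H^\alpha)$ as $H\to\infty$.

*Proof.* Fix $N\ge2$ with $N>\nu/p$. Choose $\Delta_0\geq1$ so that the base in (11) exceeds one for all $\Delta\ge\Delta_0$.

Split any interval of length $2N\Delta$, with $\Delta\ge\Delta_0$, into $2N$ equal parts. Some part misses $\Theta$, since otherwise points of $\Theta$ taken from alternate parts would contradict Theorem 3.

By induction, the points of $\Theta$ in an interval of length $(2N)^j\Delta_0$ are covered by $(2N-1)^j$ intervals of length $\Delta_0$. Take $\alpha=\ln(2N-1)/\ln(2N)$. ∎

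**Remark 2.** The condition $\bar B_i\ne0$ cannot be dropped from Theorem 1. Taking $X_k$ as the state turns the plants of Corollary 1 into delay-free plants with $\bar B_i=0$.

### D. Gaussian Noise

Under Gaussian noise, a large disturbance is very unlikely for the plant whose noise the controller has nearly cancelled. The next construction uses many plants and spreads their noise amplitudes so that only a few can be nearly cancelled at once.

**Theorem 4.** Let the noise be standard Gaussian, and let $d\ge1$, $p>1$, $q\ge2$ and $0<r<1<R$. For all sufficiently large $N$, there are $N$ plants, with $n=3d+1$, $m=1$ and a common $\bar B\ne0$, that have properties 1 and 2 of Corollary 1.

*Proof.* Take $\delta$, $L$, $\theta_i$ and $h_{ij}$ from Lemma 3. With $v_k=u_{k-d}$, define

$$y_{k+1}=\sqrt N\,w_kg_k^i,\qquad g_k^i=\delta y_k+\sum_{j=0}^dh_{ij}\big(v_{k-j}-\theta_iy_{k-d-j}\big). \tag{13}$$

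With the state $x_k=(y_k,\dots,y_{k-2d},v_{k-1},\dots,v_{k-d})'$, these plants have the form (4) and share $A$, $B$ and $\bar B=\sqrt Ne_1$.

Entry $d+1$ of $\hat x_k$ is $y_k$, so $u_k=\theta_iy_k$ is a predictor feedback. On plant $i$ it gives $y_{k+1}=\sqrt N\delta w_ky_k$ for $k\ge2d$. Every plant is therefore $q$-stabilizable with rate

$$r_N=\|w\|_q\frac{\ln N}{\sqrt N}.$$

First, we construct the regular paths. Take $y_k=1$ for $k<0$, $v_k=0$ for $k<d$, and $s_k=1$ for $k\le0$. For $k\ge0$, let $s_{k+1}=\max\{s_k,|v_k|\}$.

Suppose that $y_l\in[s_l,2s_l]$ for all $l<k$, and put $U_j=v_{k-j}/s_k$ and $Y_j=y_{k-d-j}/s_k$. Since

$$s_k=\max\{s_{k-d},|v_{k-d}|,\dots,|v_{k-1}|\},$$

these numbers form a point $\xi_k\in\mathcal P$. With $t=y_k/s_k$, we can write

$$g_k^i=\delta y_k+v_k+s_k\phi_i(\xi_k)=\delta s_k(t-t_i). \tag{14}$$

Because $d\ge1$, the $t_i$ are determined before $y_k$. By Lemma 3, each unit interval contains at most $L$ of them.

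Let $J$ consist of the $t\in[1,2]$ at distance at least $1/(12L)$ from every $t_i$. At most $3L$ of the $t_i$ lie in $[0,3]$, so $\mathrm{Leb}(J)\ge1/2$. Treating those points separately from the rest gives

$$\int_J\sum_i(t-t_i)^{-2}\,dt\le3L\cdot24L+2L\sum_{l\ge1}l^{-2}\le76L^2.$$

By Markov's inequality, the sum is at most $304L^2$ on a subset of $J$ of measure at least $1/4$. With $C_3=304(2d+31)^2$, the set

$$I_k=\Big\{y_k\in[s_k,2s_k]:\ \sum_i(g_k^i)^{-2}\le C_3N^2/s_k^2\Big\}$$

therefore has measure at least $s_k/4$. Complete the initial data with any $y_0\in I_0$.

Second, we verify (5). Its left side equals

$$\frac1{\sqrt{2\pi N}}\prod_i|g_k^i|^{-1/N}\exp\Big(-\frac{y^2}{2N^2}\sum_i(g_k^i)^{-2}\Big). \tag{15}$$

On a regular path, (14) gives $|g_k^i-v_k|\le4ds_k$, and hence $|g_k^i|\le5ds_{k+1}$. Let $y\in[s_{k+1},2s_{k+1}]$.

- If $|v_k|\le8ds_k$, then $y\le16ds_k$. By the definition of $I_k$, the exponent in (15) is at least $-128d^2C_3$.
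- Otherwise $|g_k^i|\ge s_{k+1}/2\ge y/4$ for all $i$, and the exponent is at least $-8$.

Thus Lemma 2 applies with $\beta=0$, $\sigma=1$ and $a=4c_d/\sqrt N$, where $c_d>0$ depends only on $d$. It gives

$$\frac1N\sum_i\mathsf E_i|x_T|^p\ge\big(c_d/\sqrt N\big)^T.$$

Finally, multiply all the system matrices by $\lambda=r/r_N$. The substitution $x_k\mapsto\lambda^kx_k$, $u_{k-d}\mapsto\lambda^ku_{k-d}$ is a bijection between the controllers of the two families, and it preserves predictor gains. Each new plant is $q$-stabilizable with rate $r$, while the base of the lower bound becomes

$$\frac{c_d\lambda^p}{\sqrt N}=c_d\Big(\frac r{\|w\|_q}\Big)^p\frac{N^{(p-1)/2}}{(\ln N)^p}.$$

Since $p>1$, this exceeds $R$ for large $N$. ∎

**Remark 3.** The simulation in [1] uses repeated episodes from fixed initial data. Suppose that, before time $0$, the controller may run a fixed number of training episodes of fixed length, starting from the initial data used above and with adaptively chosen inputs.

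Regular paths have positive Lebesgue measure and positive density under every plant. The minimum of the $N$ densities of the training record therefore has a positive integral. Given the record and the seed, the subsequent control law is covered by Definition 1. Hence the lower bounds of Theorems 3 and 4 persist, up to a positive factor independent of $T$.

## IV. Numerical Example

The constants in Theorem 3 are conservative, so we treat one case by direct calculation. Let $d=1$ and $f(w)=\frac2\pi(1+w^2)^{-2}$, which has unit variance. Consider the two plants

$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=0,\quad \bar A_\pm=\begin{bmatrix}0.81&\pm10^6\\0&0\end{bmatrix},\quad \bar B=\begin{bmatrix}1\\0\end{bmatrix},$$

with $x_0=(1,0)'$ and $u_{-1}=0.19$.

If the sign is known, the gain $K_\pm=[\,0\ \ \pm10^6\,]$ gives $\mathsf Ey_{k+1}^2=0.6561\,\mathsf Ey_k^2$ for $k\ge1$. If it is unknown, Algorithm 1 makes $\mathsf E_\pm|x_k|$ decay exponentially. Nevertheless, every controller satisfies

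$$\tfrac12\big(\mathsf E_+|x_{k+1}|^2+\mathsf E_-|x_{k+1}|^2\big)\ge1.28^k,\qquad k\ge0. \tag{16}$$

To prove (16), fix the seed. Let $m_k$ and $M_k$ be the smaller and the larger of $|z_k^\pm|$. The geometric mean of the two conditional densities of $y_{k+1}$ is

$$\kappa_k(y)=\frac2\pi\frac{(m_kM_k)^{3/2}}{(y^2+m_k^2)(y^2+M_k^2)}\ge\Big(\frac{m_k}{M_k}\Big)^{3/2}\frac{f(y/M_k)}{M_k},$$

where we set $\kappa_k=0$ if $m_k=0$. Define $W_k=m_k^{3/2}M_k^{1/4}|y_k|^{1/4}$, so that $W_0=1$.

We have $M_{k+1}\ge10^6|y_k|$. Also, $m_{k+1}$ is $0.81$ times the distance from $y_{k+1}$ to a set of at most two points that is fixed at time $k$.

The measure $|w|^{1/4}f(w)\,dw$ has density at most $2/\pi$ and total mass $3/(4\cos(\pi/8))>0.8$. The points within distance $t$ of a two-point set $\mathcal Z$ carry mass at most $8t/\pi$. Hence

$$\int\mathrm{dist}(w,\mathcal Z)^{3/2}|w|^{1/4}f(w)\,dw\ge\int_0^{0.8}(\pi v/8)^{3/2}\,dv>\frac1{18}.$$

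Substituting $y_{k+1}=M_kw$ now gives

$$\int W_{k+1}\,\kappa_k(y_{k+1})\,dy_{k+1}\ge\frac{0.81^{3/2}\,10^{3/2}}{18}\,W_k\ge1.28\,W_k.$$

So the integral of $W_k$ against $\prod_{j<k}\kappa_j(y_{j+1})$ is at least $1.28^k$. Furthermore,

$$\int y^2\kappa_k(y)\,dy=\frac{2(m_kM_k)^{3/2}}{m_k+M_k}\ge m_k^{3/2}M_k^{1/2},$$

$$W_k\le\big(m_k^{3/2}M_k^{1/2}\big)^{7/8}\big(y_k^2\big)^{1/8}\le m_k^{3/2}M_k^{1/2}+y_k^2.$$

Integrate the last inequality against $\prod_{j<k}\kappa_j(y_{j+1})$, and bound the geometric mean of the two path densities by their average. Since $|x_{k+1}|^2=y_{k+1}^2+y_k^2$, this gives (16).

## V. Conclusion

For $N$ candidate plants that are each stabilizable in the $q$th moment, the largest order that can always be stabilized under a positive input delay is $q/N$. Without delay, the full order $q$ is retained when the noise depends on the input in every plant. The initial stabilizing gain assumed in [1] therefore cannot be replaced by stabilizability while keeping mean-square stability, even for Gaussian noise. For Gaussian noise, we have not determined the exact order for a given $N$, or whether some positive order can be guaranteed independently of $N$.
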